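# The Price of Myopia for Restricted Policy Classes: A Tight Trade-off Between Lookahead and Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Most methods for restricted policy classes improve a policy by scoring one decision at a time. The $k$-step policy gradient of DeWeese and Qu scores $k$ decisions jointly. We determine what this lookahead is worth for all algorithms that access the class by exactly maximizing $k$-step scores. For arbitrary classes, no such algorithm with polynomially many oracle calls can beat the error $\gamma^k/(1-\gamma)$ by more than a constant factor.

Our main result concerns the favorable case in which the class contains an optimal policy and the learner has resets with coverage constant $C$. At horizon $H$, we show that $(C/32)^{2H/k}$ episodes are necessary even with exponentially many oracle calls, whereas about $C^{2H/k}$ suffice. The recently established sample complexity $\exp(\Theta(\sqrt H))$ is therefore out of reach for reductions to classification, which need $\exp(\Theta(H))$ episodes. With discounting, efficient learning is possible when $C\gamma^k<1$ and impossible in general when $C\gamma^k>32$. The lower bounds use no hardness assumption and apply to randomized, improper learners in fully observable MDPs.

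## 1 Introduction

Policy gradient methods can stall on a restricted class even when it contains an optimal policy [3]. DeWeese and Qu [5] trace this to myopia: the gradient evaluates a change of action for only one step. Their $k$-step gradient runs each candidate policy for $k$ steps, and its critical points are within $O(\gamma^k/(1-\gamma))$ of the best deterministic policy in the class. The price is a harder search over the class. For $k=1$ that search is weighted classification, while for larger $k$ it couples $k$ predictions.

Is this price necessary? A bad critical point defeats only one algorithm. Another might recover the effect of long lookahead from many short searches, using reweighted data, shaped costs or synthetic trajectories. Recent work raises the stakes. For realizable classes with well-covering resets, Li [16] showed that the sample complexity is $\exp(\Theta(\sqrt H))$, but his algorithm searches over $\sqrt H$ decisions jointly. The known $\exp(\Omega(H))$ lower bound for one-step search in this setting is specific to one algorithm, PSDP [15].

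We show that short searches cannot simulate long ones, and we find the exchange rate between lookahead and samples.

### 1.1 Contribution

**Optimality of the $k$-step Guarantee:** For arbitrary classes, the error $\gamma^k/(1-\gamma)$ is optimal up to a constant among all $k$-step methods (Theorem 5.1). In particular, the oracle efficiency of contextual bandits fails already with two decisions per episode.

**A Tight Trade-off:** Under realizability and coverage, $k$-step methods need $\exp(\Theta(H/k))$ episodes for $k\le\sqrt{H/\log H}$ (Theorem 5.2, Corollary 5.4). This is an exponential gap between statistical and oracle-efficient learning. For large $C$, each additional step of lookahead saves an exponential factor.

**A Threshold for the Lookahead:** With discounting, the lookahead needed for efficient learning is $(\ln C-O(1))/\ln(1/\gamma)$ (Corollary 5.5).

## 2 Preliminaries

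### 2.1 Markov Decision Process

The states form disjoint finite layers $\mathcal S_t$, $0\le t<H$, and there are $A\ge2$ actions. An action produces a random cost in $[0,1]$ and a state in the next layer. The discount is $\gamma\in(0,1]$, and we allow $H=\infty$ when $\gamma<1$. Let $V^\pi(s)$ be the expected discounted cost from $s$, and let $J^\pi=\mathbb E_{s\sim\mu_0}V^\pi(s)$.

The restricted class is a list $\Pi=(\pi_1,\dots,\pi_N)$ of deterministic policies. A learner may output any policy $\hat\pi$, including a randomized, history-dependent one. Its *error* is $\mathbb E J^{\hat\pi}-\min_{\pi\in\Pi}J^\pi$. We write $\log$ for the base-two logarithm and $c_0$ for a sufficiently large absolute constant.

### 2.2 Resets

The learner has reset distributions $\mu_t\in\Delta(\mathcal S_t)$ [13]. In an *episode* it chooses $t$, receives a state drawn from $\mu_t$, and acts from there, observing every state and cost.

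**Assumption 2.1.** Some $\pi^*\in\Pi$ is optimal at every state among all policies. Moreover, $P(s'\mid s,a)\le C\mu_{t+1}(s')$ for all $t$, $s\in\mathcal S_t$, $a$ and $s'$.

These are the realizability and pushforward coverage conditions of [15, 16]. Throughout, $\kappa=C\gamma^k$.

## 3 Related Works

**Multi-step Improvement:** Lookahead has been studied for policy iteration [8], for policy gradients with tree search [14], and for restricted classes [5]. These works analyze particular updates.

**Policy Search with Resets:** CPI [13] and PSDP [2] are efficient under coverage when the class is closed under policy improvement. Krishnamurthy, Li and Sekhari [15] show that agnostic learning needs $\exp(\Omega(H))$ episodes, and that PSDP does too under Assumption 2.1. Li [16] obtains the rate $\exp(\Theta(\sqrt H))$ under that assumption.

Our upper bound is Li's algorithm and analysis with a discount inserted. Our contribution is the lower bounds. They borrow the random labelling of states from [19, 15], and the idea of masking a signal by geometrically smaller later signals from [15, 16]. The new requirement is to cancel every correlation of order at most $k$ exactly, while keeping one policy optimal everywhere.

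**Oracle Efficiency:** Classification oracles suffice for contextual bandits [1], but optimization oracles do not suffice for adversarial online learning [12]. Computational barriers for algorithms based on value functions or decoders appear in [4, 9, 18]. These do not address policy search with resets.

**Polynomial Threshold Functions:** Our comparison lemma uses the dichotomy between polynomials with few and with many influential variables [6, 7]. It also uses a conditioning step in the style of the dense-source decomposition of [10].

## 4 Myopic Methods as Oracle Algorithms

### 4.1 The $k$-step Oracle

**Definition 4.1 ($k$-step score).** A $k$-step score is a function
$$F(\pi)=\sum_j w_j\prod_{(s,a)\in D_j}\mathbf 1\{\pi(s)=a\},$$
where $w_j\in\mathbb R$ and each $D_j$ consists of at most $k$ state-action pairs from distinct layers. The score is *windowed* if each $D_j$ lies within $k$ consecutive layers.

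**Definition 4.2 ($k$-step learner).** Given a $k$-step score $F$ and offsets $c\in\mathbb R^N$, the oracle returns the smallest index $i$ maximizing $F(\pi_i)+c_i$, together with the whole table of $\pi_i$. A $k$-step learner is a randomized algorithm that knows $N$ and accesses $\Pi$ only through this oracle. It is *windowed* if all its scores are.

We count only episodes and oracle calls. A score may have any number of terms, mention unvisited states, and combine states from different episodes.

### 4.2 Methods Covered

For $k=1$, the oracle performs exact cost-sensitive classification, so the model contains CPI, PSDP and other reductions to classification over $\Pi$. The offsets also let a learner read any chosen policy.

The $k$-step policy gradient of [5] has coordinates proportional to $\mathbb E_s Q^{\tilde\pi,k}(s,\pi)$. Expanding over paths of length $k$ shows that this is a windowed score in $\pi$, and so are its importance-weighted estimates. An iterate of entropic mirror descent thus has weights proportional to $e^{F(\pi_i)}$ for a windowed $F$. One call with independent Gumbel offsets samples from it.

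General scores are stronger, because the learner can spend its $k$ decisions on any time steps it likes. A lower bound against them cannot come from padding an MDP with idle steps.

### 4.3 Running Example

Let $A=2$, and call an action *correct* if it agrees with a hidden policy $\pi^*$. A sign starts at $+1$ and flips at every incorrect action at times $0,\dots,k$. If it ends at $-1$, the agent pays $1$ at every time $t\ge k$.

An episode reveals the parity of $k+1$ values of $\pi^*$, but nothing about any $k$ of them. A $k$-step score therefore has the same mean at $\pi^*$ as at a random policy. This does not yet give a lower bound, since an exact maximizer responds to extreme tails (see Appendix B). The example also violates Assumption 2.1, since after one mistake it is best to make another. The proofs address both difficulties.

## 5 Theoretical Guarantees

### 5.1 Arbitrary Classes

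**Theorem 5.1.** Let $k\ge1$, $\gamma<1$ and $T,m\ge2$. There is a family of instances with $A=2$ and $\log|\Pi|\le(2k\log m)^{c_0k}$ such that every $k$-step learner using at most $T$ episodes and $m$ calls has error at least
$$\frac25\cdot\frac{\gamma^k}{1-\gamma}$$
on some instance. For windowed learners, $\log|\Pi|\le c_0k\log(km)$ suffices.

The size of the class does not depend on $T$. For fixed $k$, beating this error takes a number of calls superpolynomial in $\log|\Pi|$, and $|\Pi|^{\Omega(1/k)}$ calls for windowed learners. The bound matches the guarantee of [5] up to a constant.

### 5.2 Realizable Classes with Coverage

**Theorem 5.2 (Main result).** Let $k$ divide $H<\infty$, let $C=2(A-1)$ and $m\ge2$, and suppose $\kappa\ge32$. There is a family of instances satisfying Assumption 2.1, with uniform resets and
$$\log|\Pi|\le(CH\log m)^{c_0k},$$
with the following property. Every $k$-step learner using at most $m$ calls and at most
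$$(\kappa/32)^{2H/k}$$
episodes has error at least $\gamma^{k-1}/(16C)$ on some instance. For windowed learners, $\log|\Pi|\le c_0H\log(Hm)$ suffices.

In these instances the costs along a trajectory sum to at most $1$. The matching upper bound is as follows.

**Proposition 5.3 (after Li [16]).** Suppose Assumption 2.1 holds, and let $B=\lceil H/k\rceil$ and $G=\sum_{t<H}\gamma^t$. A windowed $k$-step learner achieves error at most $\varepsilon$ with $B$ calls and $Bn$ episodes, where
$$n=\Big\lceil 2A^{2k}G^2\varepsilon^{-2}\ln(2|\Pi|)\Big(\sum_{b=0}^{B-1}\kappa^b\Big)^2\Big\rceil .$$

### 5.3 Consequences

Both corollaries take $C=2(A-1)$.

**Corollary 5.4 (Finite horizon).** Let $\gamma=1$, $C>32$ and $k\mid H$. Consider instances satisfying Assumption 2.1 with $\log|\Pi|\le(CH)^{3c_0k}$. Let $T_k$ be the least number of episodes with which a $k$-step learner making $2^{H^2}$ calls can guarantee error at most $1/(32C)$. Then
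$$(C/32)^{2H/k}\ \le\ T_k\ \le\ (CH)^{O(k)}\,C^{2H/k}.$$

For fixed $C$, this gives $T_k=\exp(\Theta(H/k))$ whenever $k\le\sqrt{H/\log H}$. At $k=1$, the same instances can be learned from $\exp(O(\sqrt H))$ episodes with unrestricted computation [16].

The hierarchy is also strict. If $k$ and $C>32^{k+1}$ are fixed, then $C^{1/(k+1)}<(C/32)^{1/k}$. Proposition 5.3 with lookahead $k+1$ then uses exponentially fewer episodes than $T_k$.

**Corollary 5.5 (Infinite horizon).** Fix $k$, $A$ and $\gamma<1$, let $H=\infty$, and consider instances satisfying Assumption 2.1.

1. If $\kappa<1$, a $k$-step learner achieves error $\varepsilon\le 1/2$ with $O(\log(1/\varepsilon))$ calls and $O(\varepsilon^{-2}\log(1/\varepsilon)\log(2|\Pi|))$ episodes.
2. If $\kappa>32$, then for every large $m$ there is a family with $\log|\Pi|\le(\log m)^{O(k)}$ on which every $k$-step learner with $m$ calls and $m$ episodes has worst-case error at least $\gamma^{k-1}/(16C)$.

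## 6 Proof Sketch

We hide $\pi^*$ in a list of independent random policies, called decoys.

**Part 1)** Suppose the values of $\pi^*$ along each episode are $k$-wise uniform given the data. We prove that a score value reached by $\pi^*$ with probability $2^{-q}$ is reached by a decoy with probability at least $\exp(-(qAH)^{41k})$. The value must be matched exactly, with no constant-factor loss. The bound does not depend on the number of states or episodes.

**Part 2)** With enough decoys, one of them beats $\pi^*$ on every query. The oracle then behaves as if $\pi^*$ were absent, and the learner can only guess the correct action at a new state.

**Part 3)** The running example now gives Theorem 5.1. For Theorem 5.2, the cost of each window of $k$ steps is a signal of order at least $k+1$. The window also sets a flag that affects the next window. We choose the law of this flag so that a first mistake is costly and later mistakes in the window have no effect, which makes $\pi^*$ optimal everywhere. The signal can shrink by a factor $\kappa/32$ per window. Only the last window leaks low-order information, at scale $(32/\kappa)^{H/k}$.

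## 7 Future Works / Discussion

Lookahead cannot be replaced by more oracle calls within the budgets above, and samples replace it only at an exponential rate. These are oracle lower bounds for random classes. They do not exclude algorithms that exploit the structure of a particular class or can revisit individual states. Two quantitative questions remain: whether the factor $32$ can be removed, and whether general scores require $|\Pi|^{\Omega(1)}$ calls for fixed $H$, as windowed scores do.

## A Proofs

### A.1 Part 1) Comparing the Hidden Policy with a Decoy

Identify a policy on $H$ layers with its table $X=(\pi(s))_s$. Let $U$ be the uniform law on tables, and let $\|\cdot\|$ be the $L^2(U)$ norm.

Call a law $Z$ on tables **$k$-blind** if the states can be partitioned into blocks such that:

- each block has at most one state per layer;
- the blocks are independent under $Z$;
- any $k$ or fewer coordinates of a block are independent and uniform.

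The restriction of such a $Z$ to any $k$ layers is uniform.

We use the orthogonal (Efron–Stein) decomposition $F=\sum_S F_S$ under $U$. Here $F_S$ depends only on the coordinates in $S$ and has mean zero in each of them. A function is a $k$-step score exactly when every nonzero $F_S$ involves at most $k$ states, all from distinct layers.

**Lemma A.1 (Comparison).** Let $q\ge4$ be an integer, $K=(qAH)^k$ and $\eta=\exp(-K^{41})$. Every $k$-step score $F$ has a threshold $\lambda(F)$ such that
$$U(F\ge\lambda(F))\ge\eta,\qquad Z(F>\lambda(F))\le2^{-q}\quad\text{for every $k$-blind }Z.$$
For windowed scores this holds with $\eta=(2^qH)^{-H}$.

*Proof for general scores.* Let $\lambda(F)$ be the largest value with $U(F\ge\lambda(F))\ge\eta$, so that $U(F>\lambda(F))<\eta$. Scores take finitely many values and can be shifted by constants. It therefore suffices to prove, for any score $F$ and $E=\{F\ge0\}$, that
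$$Z(E)\ge2^{-q}\quad\Longrightarrow\quad U(E)\ge\eta .$$

*Step 1: fix a few blocks.* Put $\epsilon=K^{-8}$ and $L=K^{31}$. Choose a set $P$ of blocks and an assignment $x_P$ of positive $Z$-probability to maximize
$$Z(E\mid X_P=x_P)\,(1+\epsilon)^{-|P|/L}.$$
Comparison with $P=\emptyset$ gives $Z(E\mid x_P)\ge2^{-q}$ and $|P|\le Lq/\log(1+\epsilon)\le qK^{39}$. Hence
$$U(X_P=x_P)\ge A^{-H|P|}\ge\exp(-K^{40}).$$

Substitute $x_P$ into $F$, and work on the remaining blocks with the same notation. Their law is still $k$-blind. It suffices to prove $U(E)\ge\exp(-K^{22})$ there.

Let $\nu=Z(\cdot\mid E)$. By maximality and Bayes' rule, the marginal of $\nu$ on any $L$ or fewer blocks has density at most $1+\epsilon$ with respect to $Z$. Also, Hölder's inequality and Lemma A.6(c) give, for every mean-zero score $g$,
$$\mathbb E_\nu|g|\le Z(E)^{-1/q}\|g\|_{L^q(Z)}\le2\sqrt K\|g\|\le K\|g\|.\tag{1}$$

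If $F$ is now constant, then $U(E)=1$. Otherwise rescale so that $f=F-\mathbb E_UF$ has norm $1$. Since $\mathbb E_\nu F\ge0$,
$$E\supseteq\{f\ge\mathbb E_\nu f\}.\tag{2}$$

For a coordinate $i$, let $f_i=\sum_{S\ni i}f_S$. Call $i$ *light* if $\|f_i\|^2\le K^{-30}$, and *heavy* otherwise. Since $\sum_i\|f_i\|^2\le k$, at most $L$ coordinates are heavy.

*Step 2: the case $\sum_{i\text{ light}}\|f_i\|^2\le\epsilon$.* Let $J$ be the union of the blocks containing heavy coordinates, and let $g=\mathbb E_U[f\mid X_J]$. Every component of $f-g$ contains a light coordinate. Thus $\|f-g\|\le\sqrt\epsilon$, and (1) gives $\mathbb E_\nu(f-g)\le K^{-3}$.

The density $h$ of $\nu$ on $J$ has mean $1$ and is at most $1+\epsilon$, so $\mathbb E_Z(h-1)^2\le\epsilon$. By Lemma A.6(c) and Cauchy–Schwarz,
$$\mathbb E_\nu g=\mathbb E_Z[(h-1)g]\le\sqrt{\epsilon K}\le K^{-3}.$$
Hence $\mathbb E_\nu f\le K^{-2}$. Now (2) and Lemma A.6(b) give $U(E)\ge K^{-4}$.

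*Step 3: the remaining case.* In some layer, the light coordinates satisfy $\sum_i\|f_i\|^2\ge\epsilon/H\ge K^{-9}$. From these we can greedily form $R=K^{20}$ disjoint groups $\Lambda_1,\dots,\Lambda_R$, each with
$$K^{-30}\le\sum_{i\in\Lambda_r}\|f_i\|^2\le2K^{-30}.$$
Let $Y$ denote all coordinates outside the groups, and let $g_r=\sum_{i\in\Lambda_r}f_i$. No component of $f$ contains two states of one layer, so
$$f=g_0(Y)+\sum_{r=1}^Rg_r,\qquad g_0=\mathbb E_U[f\mid Y],\qquad K^{-15}\le\|g_r\|\le1\quad(r\ge1).$$
Given $Y$, the variables $g_1,\dots,g_R$ are independent with mean zero under $U$. Let $\sigma_r(Y)$ be their conditional standard deviations, and put
$$\Phi=g_0+K^{-2}\sum_{r=1}^R\sigma_r.$$

Lemma A.6(b) gives $\mathbb E\sigma_r\ge\mathbb E|g_r|\ge K^{-16}$. Therefore $\mathbb E\Phi\ge K^2\ge2K$, while $\|\Phi\|\le1+K^{-2}R\le R$. By Lemma A.6(a), $U(\Phi\ge K)\ge R^{-2}$.

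Now apply Lemma A.6(b) conditionally on $Y$. With probability at least $K^{-4R}$, we have $g_r\ge K^{-2}\sigma_r$ for every $r\ge1$, and then $f\ge\Phi$. By (1), $\mathbb E_\nu f\le K$. So (2) gives
$$U(E)\ge U(f\ge K)\ge R^{-2}K^{-4R}\ge\exp(-K^{22}).\qquad\square$$

*Proof for windowed scores.* Write $F=\sum_{t<H}F^{(t)}$, where $F^{(t)}$ depends only on layers $t-k+1,\dots,t$. Let $\zeta=2^{-q}/H$ and $W_H=0$.

Working backward, define $W_t$ as a function of layers $t-k+1,\dots,t-1$. It is the largest $w$ such that $F^{(t)}+W_{t+1}\ge w$ with probability at least $\zeta$ when layer $t$ is uniform. Then $W_0$ is a constant and
$$F-W_0=\sum_{t<H}\big(F^{(t)}+W_{t+1}-W_t\big).$$
Under $U$, revealing the layers in order shows that all summands are nonnegative with probability at least $\zeta^H$. Each summand depends on at most $k$ layers, so under $Z$ it is positive with probability at most $\zeta$. Take $\lambda(F)=W_0$. $\square$

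### A.2 Part 2) Removing the Hidden Policy from the Oracle

Both lower bounds use a random MDP of the following form. Each of $H$ layers has $M$ states and a set of *labels* with positive rational weights summing to $1$. The states are labelled uniformly at random, subject to each label receiving its share of the layer. Independently, $\pi^*\sim U$.

The joint law of the cost and next label depends only on the time, the current label, and whether the action is correct. The next state is uniform among states with the next label. Each $\mu_t$ is uniform. If every weight is at least $1/C$, the coverage condition holds.

In the *fresh version* of this environment, labels and costs evolve by the same rules, but each state shown is uniform among the unvisited states of its layer.

**Lemma A.2.** Suppose every weight is at least $1/C$ and $M\ge100CH(T+1)^2$. Runs of $T+1$ episodes in the two versions can be coupled to agree, labels included, with probability at least $0.99$.

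*Proof.* Condition on the past and the next label. The next state has been visited before with probability at most $C(T+1)/M$. If it has not, symmetry of the labelling makes it uniform among unvisited states. Take a union bound over at most $H(T+1)$ steps. $\square$

The *record* consists of all observations and actions so far, possibly with side information. Call a fresh environment *$k$-blind* if, for every agent with no other information about $\pi^*$, the conditional law of $\pi^*$ given the record is always $k$-blind.

We now define the class. Let $q=\lceil\log(100m)\rceil$, take $\eta$ from Lemma A.1, and set
$$N_0=\lceil(100m/\eta)^2\rceil,\qquad N=100mN_0.$$
Draw $\Pi^0=(\pi_1,\dots,\pi_N)$ independently from $U$. Form $\Pi$ by putting $\pi^*$ in place of the entry at an independent uniform index $\theta$. Since $\log N=O(\log(2m/\eta))$, this gives the class sizes in Theorems 5.1 and 5.2.

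**Lemma A.3.** In a $k$-blind fresh environment, the runs of a $k$-step learner making at most $m$ calls to $\Pi$ and to $\Pi^0$ can be coupled to agree with probability at least $0.96$.

*Proof.* Use the same randomness in both runs, and consider the run with $\Pi^0$. Let $F_j$ be its $j$th score. Let $I_j$ be the $N_0$ indices with the largest offsets in that call, with ties favoring smaller indices. We bound three bad events.

(i) *Some $j$ has $F_j(\pi^*)>\lambda(F_j)$.* Given $\Pi^0$, the learner's coins and the current record, $F_j$ is fixed and the law of $\pi^*$ is $k$-blind. By Lemma A.1, the probability is at most $m2^{-q}\le0.01$.

(ii) *The index $\theta$ is returned or lies in some $I_j$.* This run is independent of $\theta$, so the probability is at most $m(N_0+1)/N\le0.02$.

(iii) *For some $j$, no $i\in I_j$ has $F_j(\pi_i)\ge\lambda(F_j)$.* Fix all randomness except $\Pi^0$, and fix a sequence of fewer than $m$ indices. If these indices and their tables are supplied as answers, the next query depends only on those tables. At least $N_0-m$ policies indexed by its set $I_j$ are independent of it. A union bound over index sequences gives probability at most
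$$N^m e^{-\eta(N_0-m)}\le\exp\big(4m\sqrt{N_0}-50m\sqrt{N_0}\big)\le0.01.$$

Outside these events, at every call some $i\in I_j$ beats $\theta$ in $\Pi$, including under the tie-breaking rule. Both oracles then return the best index other than $\theta$. The runs agree by induction. $\square$

### A.3 Part 3.1) Arbitrary Classes

**Proof for Theorem 5.1.** Apply the construction to the running example on layers $0,\dots,k$, using the sign as the label. Layer $0$ has only the label $+1$. In layers $1,\dots,k$, each sign has weight $1/2$. Every later layer has two states that retain the final sign, and all policies in the class take the same action there.

An episode that starts at time $0$ and passes time $k$ reveals one parity of $k+1$ values of $\pi^*$. All other episodes reveal nothing about $\pi^*$, because a later reset has a uniform sign. The fresh version is therefore $k$-blind. Its blocks are the episodes and the single unvisited states.

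Append a test episode that runs $\hat\pi$ from $\mu_0$. In the fresh run with $\Pi^0$, the values of $\pi^*$ on the test states are uniform and independent of the test actions. The final sign is thus $-1$ with probability $1/2$. By Lemmas A.2 and A.3, this probability is at least $0.45$ in the true run.

Since $J^{\pi^*}=0$, the error averaged over instances is at least $0.45\gamma^k/(1-\gamma)$. Some instance attains at least the average. $\square$

### A.4 Part 3.2) Realizable Classes

Divide time into $B=H/k$ windows of length $k$, numbered $b=0,\dots,B-1$. Since $\kappa\ge32$, we have $A\ge17$. Set
$$\beta=\frac1{A-1}=\frac2C,\qquad\alpha=4\beta,\qquad\rho=8\beta,\qquad p=A^{-k},$$
$$\chi_0=\frac{\alpha-p}{1-p}-\frac\alpha2,\qquad\delta_b=\frac18\Big(\frac{32}\kappa\Big)^b .$$
Then $\beta\le\chi_0\le2\beta$ and
$$\tfrac12\gamma^k\delta_{b+1}=\rho\,\delta_b.\tag{3}$$

**Labels.** There is an absorbing label $\bot$ with zero cost. The other labels are pairs $(x,v)$, with a flag $x\in\{0,1\}$ and a value $v\in\{1,\beta,-\beta\}$. At the start of a window, only $v=1$ occurs. Define
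$$\chi(x,1)=1,\qquad\chi(x,v)=\chi_0+\frac x2-\frac{(x-\alpha)v}{\rho}\quad(v=\pm\beta),$$
$$u(x,v)=(x-\alpha)v+\rho\,\chi(x,v).$$
The last term in $\chi(x,\pm\beta)$ has size $\beta/2$ if $x=0$, and at most $1/8$ if $x=1$. Hence $\chi\in[0,1]$ and $|u|\le2$.

**Dynamics.** The flag is constant within a window. A correct action leaves $v$ unchanged. An incorrect action replaces $v$ by $-\beta$ with probability $(1+v)/2$, and by $\beta$ otherwise. The updated value $v'$ therefore satisfies
$$\mathbb E[v'\mid v,\psi_t]=\psi_tv,\qquad\psi_t=\begin{cases}1&\text{if the action at time $t$ is correct},\\-\beta&\text{otherwise.}\end{cases}\tag{4}$$
For a given action and a uniform value of $\pi^*(s_t)$, the mean of $\psi_t$ is zero.

At the last step of window $b$, a fair coin is tossed after $v$ is updated.

- On heads, the process *stops*. It moves to $\bot$ and pays a Bernoulli cost of mean $\frac12-\delta_b(x-\alpha)v$. In the last window, the mean is instead $\frac12-\delta_{B-1}u(x,v)$.
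- On tails, the next window, if there is one, starts at $(x',1)$ with $x'\sim\mathrm{Ber}(\chi(x,v))$.

All other costs are zero.

**Label weights.** The label $\bot$ has weight $1/2$ in every layer. We describe the conditional law on the other labels. At the start of a window, $x\sim\mathrm{Ber}(\alpha)$ and $v=1$.

After $j\in\{1,\dots,k-1\}$ steps of a window, the law is a mixture:

- With probability $w_j$, take $x\sim\mathrm{Ber}(\alpha)$ and an independent uniform $v\in\{1,\beta,-\beta\}$.
- Otherwise, take $x=0$ and a uniform $v\in\{\beta,-\beta\}$.

The mixing weight is defined by
$$p_j=\tfrac13A^{j-k},\qquad\alpha_j=p_j+(1-p_j)\big(\chi_0+\tfrac\alpha2\big),\qquad w_j=\frac{\alpha-\chi_0}{\alpha_j-\chi_0}.$$
Since $p\le p_j\le\beta/3$, we have $\alpha\le\alpha_j\le\alpha+\beta/3$. Together with $\alpha-\chi_0\ge2\beta$, this gives $6/7\le w_j\le1$. Every label thus has rational weight at least $\frac12\cdot\frac67\cdot\frac\alpha3\ge1/C$, which proves coverage.

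**Lemma A.4 (Realizability).** The policy $\pi^*$ is optimal at every state. At a time-$0$ state not labelled $\bot$, every incorrect action $a$ satisfies $Q^{\pi^*}(s,a)-V^{\pi^*}(s)\ge\gamma^{k-1}/(4C)$.

*Proof.* From the definitions,
$$u(x,1)=x-\alpha+\rho,\qquad u(x,\beta)=u(x,-\beta)=\rho(\chi_0+x/2).$$
The difference is $\rho(1-\chi_0)-\alpha\ge2\beta$ when $x=0$, and it is larger when $x=1$.

Consider the expected discounted cost from the last step of window $b$ onward, given $x$ and the updated $v$, when later windows follow $\pi^*$. We claim that it equals $d_b-\frac12\delta_bu(x,v)$ for a constant $d_b$.

This holds by definition in the last window. If it holds for $b+1$, then $V^{\pi^*}$ at the start of window $b+1$ is a constant minus $\frac12\gamma^{k-1}\delta_{b+1}x'$. Up to a constant, the quantity for window $b$ is therefore
$$-\tfrac12\delta_b(x-\alpha)v-\tfrac14\gamma^k\delta_{b+1}\chi(x,v)=-\tfrac12\delta_bu(x,v),$$
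by (3). This proves the claim.

Correct actions preserve $v$. So at a state $s$ reached after $j$ steps of window $b$,
$$Q^{\pi^*}(s,a)=\gamma^{k-1-j}\Big(d_b-\tfrac12\delta_b\,\mathbb E[u(x,v')\mid s,a]\Big).$$
If $v=\pm\beta$, all actions tie, as they also do at $\bot$. If $v=1$, an incorrect action costs at least $\gamma^{k-1-j}\delta_b\beta$ more than the correct one. Thus $\pi^*$ satisfies the Bellman optimality equations. Taking $b=j=0$ gives the stated gap. $\square$

The *ideal environment* is the fresh version with one change: the last window uses the same cost formula as the others, with mean $\frac12-\delta_{B-1}(x-\alpha)v$.

**Lemma A.5 (Blindness).** The ideal environment is $k$-blind.

*Proof.* Add to the record the stopping coins and whether each episode starts at $\bot$. The law of this side information does not depend on $\pi^*$.

As a function of $\pi^*$, the likelihood of a record is proportional to a product with one factor for each stopped episode. That factor is the probability of the observed cost, and it depends only on $\pi^*$ at the states of that episode. The posterior is therefore independent across episodes and uniform on unvisited states.

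Fix the states and actions of an episode that stops in window $b$. Its factor is $\frac12\pm\delta_bD$, where
$$D=\mathbb E\big[(x-\alpha)v\mid(\psi_t)_t\big]$$
and $(x,v)$ is the final label. Under the uniform prior, the $\psi_t$ are independent with mean zero. It suffices to show that $D$ has prior conditional mean zero given the values of $\pi^*$ at any $k$ or fewer states of the episode.

If the episode starts in window $b$, then $D=0$ by (4), because every reset law has $\mathbb E[(x-\alpha)v]=0$. Otherwise,
$$D=(\xi-\alpha)\prod_{t\in\text{window }b}\psi_t,$$
where $\xi$ is the probability that the flag of window $b$ equals $1$, given the earlier $\psi_t$.

We check that $\mathbb E\xi=\alpha$. Under the prior, a full window with a $\mathrm{Ber}(\alpha)$ flag ends with $v=1$ with probability $p$, and $v$ is independent of the flag. The next flag therefore has mean
$$p+(1-p)(\chi_0+\alpha/2)=\alpha.$$
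After a reset $j$ steps into a window, the same calculation gives mean $\alpha_j$ for the first mixture component. The second component gives mean $\chi_0$. Their mixture has mean $w_j\alpha_j+(1-w_j)\chi_0=\alpha$. Induction over windows proves $\mathbb E\xi=\alpha$.

Now condition on $\pi^*$ at $k$ or fewer states. If some time in window $b$ is left out, its factor $\psi_t$ averages to zero. Otherwise the conditioned states are exactly those of window $b$, and $\xi-\alpha$ averages to zero. $\square$

**Proof for Theorem 5.2.** Let $T=\lfloor(\kappa/32)^{2B}\rfloor$. After the learner finishes, draw a test state from $\mu_0$ and an action from $\hat\pi$. Let $\mathcal E$ be the event that this state is not labelled $\bot$ and the action is incorrect. We modify the experiment three times.

First, pass to the fresh version. By Lemma A.2, this changes $\Pr(\mathcal E)$ by at most $0.01$.

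Second, pass to the ideal environment. In each episode, at most one Bernoulli mean changes. By (3), it changes by at most $\rho\delta_{B-1}\le(32/\kappa)^B/16$, and the new mean lies in $[3/8,5/8]$. Apply the chain rule to the whole process, labels included, using
$$\mathrm{KL}\big(\mathrm{Ber}(y)\,\|\,\mathrm{Ber}(z)\big)\le\frac{(y-z)^2}{z(1-z)}.$$
The total divergence is at most $T(32/\kappa)^{2B}/60\le1/60$. By Pinsker's inequality, $\Pr(\mathcal E)$ changes by less than $0.1$.

Third, replace $\Pi$ by $\Pi^0$. By Lemmas A.3 and A.5, $\Pr(\mathcal E)$ changes by at most $0.04$.

In the final experiment, the value of $\pi^*$ at the test state is uniform and independent of the test label and action. So in the original experiment,
$$\Pr(\mathcal E)\ge\tfrac12\big(1-\tfrac1A\big)-0.15\ge\tfrac14.$$
By Lemma A.4, the error averaged over instances is at least $\frac14\cdot\gamma^{k-1}/(4C)$. Some instance attains at least the average. $\square$

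### A.5 Upper Bound and Corollaries

**Proof for Proposition 5.3.** Following [16], process the windows backward. For window $b$, run $n$ episodes from $\mu_{bk}$, acting uniformly in that window and following the policies already chosen afterward.

Let $J_b(\pi)$ be the expected cost when $\pi$ replaces the uniform actions. Its importance-weighted estimate is a windowed score and an average of $n$ independent terms in $[0,A^kG]$. One call finds a minimizer $\hat\pi_b$ of the estimate. By Hoeffding's maximal inequality,
$$\mathbb E[J_b(\hat\pi_b)-J_b(\pi^*)]\le\Delta:=A^kG\sqrt{2\ln(2|\Pi|)/n}.$$

Let $e_b=J_b(\hat\pi_b)-\mathbb E_{\mu_{bk}}V^{\pi^*}$ and $e_B=0$. The excess cost of the later policies is nonnegative at every state, and the state after window $b$ has law at most $C\mu_{(b+1)k}$. Hence
$$J_b(\pi^*)-\mathbb E_{\mu_{bk}}V^{\pi^*}\le\kappa e_{b+1},\qquad\text{so}\qquad\mathbb Ee_b\le\Delta+\kappa\,\mathbb Ee_{b+1}.$$
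Thus $\mathbb Ee_0\le\Delta\sum_{b<B}\kappa^b\le\varepsilon$. $\square$

**Proof for Corollary 5.4.** Apply Theorem 5.2 with $m=2^{H^2}$, and Proposition 5.3 with $\varepsilon=1/(32C)$. $\square$

**Proof for Corollary 5.5.** If $\kappa<1$, use the procedure above on $B$ windows, followed by any fixed policy. The recursion gives
$$\mathbb Ee_0\le\frac{\Delta}{1-\kappa}+\frac{\kappa^B}{1-\gamma}.$$
Take $B=O(\log(1/\varepsilon))$ and $n=O(\varepsilon^{-2}\log(2|\Pi|))$.

If $\kappa>32$, apply Theorem 5.2 with horizon $k\lceil\ln m/\ln(\kappa/32)\rceil=O(\log m)$. Append one zero-cost state at every later time. $\square$

### A.6 Intermediate Lemma

We use hypercontractivity [17, Theorem 10.21]: if $f$ has degree at most $k$ in independent variables, each uniform on $A$ values, then $\|f\|_{L^r(U)}\le(rA)^{k/2}\|f\|$ for $r\ge2$.

**Lemma A.6.** Let $q$ and $K$ be as in Lemma A.1, and let $f$ be a $k$-step score with $\mathbb E_Uf=0$.

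(a) If a random variable $\Phi$ satisfies $\mathbb E\Phi\ge2r>0$, then $\Pr(\Phi\ge r)\ge r^2/\mathbb E\Phi^2$.

(b) $\mathbb E_U|f|\ge\|f\|/K$ and $U(f\ge K^{-2}\|f\|)\ge K^{-4}$.

(c) If $Z$ is $k$-blind, then $\mathbb E_Zf=0$ and $\|f\|_{L^q(Z)}\le\sqrt K\|f\|$.

*Proof.* (a) Apply Cauchy–Schwarz to $r\le\mathbb E[\Phi\mathbf 1\{\Phi\ge r\}]$.

(b) Assume $f\ne0$. Hölder's inequality and hypercontractivity give
$$\|f\|^3\le\mathbb E_U|f|\cdot\|f\|_{L^4(U)}^2\le K\|f\|^2\,\mathbb E_U|f|.$$
So the positive part of $f$ has mean at least $\|f\|/(2K)\ge2K^{-2}\|f\|$. Apply (a) to it.

(c) Group the components of $f$ by the set $I$ of layers they occupy. This writes $f=\sum_If^I$ with at most $H^k$ orthogonal, mean-zero terms. Each $f^I$ has the same law under $Z$ as under $U$. Hence $\mathbb E_Zf=0$ and
$$\|f\|_{L^q(Z)}\le(qA)^{k/2}\sum_I\|f^I\|\le(qAH)^{k/2}\|f\|.\qquad\square$$

## B Potential Pitfall: Uniform Marginals Are Not Enough

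One might expect Lemma A.1 to hold for any sum of functions of $k$ layers, under any law that is uniform on every $k$ layers. An example in the spirit of Behrend [11] shows otherwise.

Take three layers, and encode the table on each as an integer $y_t\in\{0,\dots,n-1\}$, where $n=A^M$. Let $Z$ be uniform subject to $y_0+y_1+y_2\equiv0\pmod n$. Every two layers are uniform under $Z$, and
$$F=-(y_0+y_1+y_2-n)^2$$
is a sum of functions of two layers. Yet $Z(F\ge0)\ge1/2$, while $U(F\ge0)\le A^{-M}$. A comparison independent of the number of states thus needs more than uniform marginals. The proof of Lemma A.1 uses independence across episodes, together with the fact that a rollout visits each layer only once.
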